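# A SHORT PROOF OF THE DETECTION BOUNDARY FOR HIGH DIMENSIONAL COVARIANCE TESTING UNDER SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Chen, Qiu and Zhang (2023) that sparse covariances of Gaussian data cannot be detected below the Ingster–Donoho–Jin boundary. An artificial matching is attached to the null data in such a way that the likelihood ratio factorizes. The theorem then follows from Pinsker's inequality, Jensen's inequality and one bivariate Gaussian integral, with no truncation and no enumeration of graphs. The argument relaxes the growth condition from $\log p=o(n^{1/3})$ to $\log p=o(n)$ and gives a polynomial rate. A separate application of Chebyshev's inequality shows that the boundary is attained over the entire sparsity range.

*Keywords and phrases:* Covariance matrix, Detection boundary, Kullback–Leibler divergence, Minimax, Random matching, Thresholding.

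## 1. Introduction

How strong a few nonzero covariances must be before they can be detected is a basic question in high dimensional testing. For sparse normal means, Ingster (1997) and Donoho and Jin (2004) identified an exact detection boundary $\mathrm{DB}(\beta)$, a function of the sparsity parameter $\beta\in(1/2,1)$. For covariance matrices, Cai and Ma (2013) and Cai and Wu (2020) studied minimax rates. The sharp constant is due to Chen, Qiu and Zhang (2023), referred to below as CQZ. Their Theorem 1 states that every test is asymptotically powerless below $\mathrm{DB}(\beta)$ in the minimax sense. They also showed that a multi-level thresholding (MT) test reaches this boundary on most of the sparsity range.

The lower bound is harder than for means because different entries of the sample covariance matrix share variables. CQZ placed the signals on a random matching and used a truncated second moment of the likelihood ratio, since the plain second moment misses the boundary for $\beta>3/4$. The truncation is controlled by moderate deviation estimates in four cases. The second moment is evaluated by splitting the union of two matchings into common edges, paths and cycles, and then counting configurations. Their proof draws on five supplementary lemmas and a lemma of Hall and Jin (2010). It is the only earlier proof that we know of.

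The present paper makes two contributions.

1. The lower bound is proved in about a page, under a weaker growth condition (Theorem 1). Two matchings are never compared, no tail probability is estimated, and one inequality gives both branches of $\mathrm{DB}(\beta)$.
2. As a complement, the boundary is shown to be attained for every $\beta\in(1/2,1)$ (Theorem 2). This also recovers the power statement in the sharp optimality result of CQZ for the MT test (Corollary 1).

Two ingredients of the lower bound are borrowed. The way we bound the expected logarithm of an average of likelihood ratios, by Jensen's inequality and a fractional moment, comes from work on channel resolvability and secrecy; see Hayashi (2006, 2011) and display (9) of Hou and Kramer (2013). Drawing a matching edge by edge with locally normalized weights is sequential importance sampling. Its Kullback–Leibler divergence was studied by Diaconis and Kolesnik (2019) and Alimohammadi et al. (2021), and it is related to the entropy argument of Radhakrishnan (1997). What is added here is the use of such a sampler under the null hypothesis, together with a prior for which the resolvability bound applies at every step.

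Section 2 sets up the problem, constructs the prior and states the lower bound. Section 3 treats attainability. All proofs are in the Appendix.

## 2. Testing problem and minimax lower bound

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, with $\mathbf X_k=(X_{k1},\dots,X_{kp})^{\mathrm T}$ and $\boldsymbol\Sigma=(\sigma_{ij})$. The null hypothesis $H_0$ is that $\boldsymbol\Sigma$ is diagonal. Write $\mathcal W_\alpha$ for the set of level $\alpha$ tests of $H_0$, where $W=1$ means rejection.

### 2.1. *Class of alternatives*

Fix $\beta\in(1/2,1)$, $r_0>0$, $C_1\ge1$ and $0<C_2\le\tau$, and put

$$q=p(p-1)/2,\qquad m=\lfloor q^{1-\beta}\rfloor,\qquad r=r_0\tau^{-2}.$$

As in CQZ, $\mathcal U(\beta,r_0,\tau)$ consists of the covariance matrices with the following properties:

- exactly $m$ entries above the diagonal are nonzero, and each satisfies $|\sigma_{ij}|\ge\sqrt{2r_0\log(q)/n}$;
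- each row has at most $C_1$ nonzero off-diagonal entries;
- $C_2\le\sigma_{jj}\le\tau$ for all $j$.

The standardized signal strength $r$ will be compared with

$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2, & 1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2, & 3/4<\beta<1.\end{cases}\tag{2.1}
$$

### 2.2. *Prior and lower boundary*

Suppose that $\log p=o(n)$. Since $m=o(p)$, we may take $n$ and $p$ so large that $m\le p/4$ and

$$\rho=\sqrt{4r\log(p)/n}<1.$$

Partition $\{1,\dots,p\}$ into blocks $B_1,\dots,B_m$ of size $\lfloor p/(2m)\rfloor$ and a remaining set $A$, so that $|A|\ge p/2$. For $t=1,\dots,m$ in turn, draw a pair $e_t=(i_t,j_t)$ uniformly from the candidate set

$$\mathcal E_t=\big(A\setminus\{i_1,\dots,i_{t-1}\}\big)\times B_t.\tag{2.2}$$

The resulting pairs $U=(e_1,\dots,e_m)$ are disjoint, and

$$|\mathcal E_t|\ge\frac p4\cdot\frac p{4m}\ge\frac{q^\beta}8.\tag{2.3}$$

The purpose of the blocks is to make $e_t$ the only pair of $U$ that lies in $\mathcal E_t$.

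Let $\boldsymbol\Sigma_U$ have variances $\tau$, covariance $\tau\rho$ on each pair of $U$, and zeros elsewhere. It is positive definite, and it belongs to $\mathcal U(\beta,r_0,\tau)$ because $q\le p^2$. This prior leads to the following result.

**THEOREM 1.** *Suppose that the data are Gaussian, $\log p=o(n)$, $\beta\in(1/2,1)$ and $r=r_0\tau^{-2}<\mathrm{DB}(\beta)$. There is a constant $c=c(\beta,r)>0$ such that, as $n,p\to\infty$,*

$$\sup_{W\in\mathcal W_\alpha}\ \inf_{\boldsymbol\Sigma\in\mathcal U(\beta,r_0,\tau)}\mathbb P_{\boldsymbol\Sigma}(W=1)\le\alpha+O(p^{-c}).\tag{2.4}$$

*In particular, for every $\omega\in(0,1-\alpha)$ the left side is eventually at most $1-\omega$.*

Theorem 1 of CQZ is the last assertion under the stronger condition $\log p=o(n^{1/3})$.

The idea of the proof is as follows. Under the prior, a matching is drawn first and the data second. Under the null hypothesis we reverse the order: we draw the data, and then a matching that favors pairs which happen to look correlated. A test does not see the matching, so its size is unaffected. The likelihood ratio of the two joint laws, however, is a product of $m$ simple averages, which can be handled one at a time.

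## 3. Power analysis of thresholding tests

This section is not needed for Theorem 1. For a pair $e=\{i,j\}$, let $\hat\rho_e$ be the sample correlation and $M_e=n\hat\rho_e^2$. The thresholding statistic of CQZ is

$$T_n(s)=\sum_eM_e\,\mathbb I(M_e\ge4s\log p),\qquad s\in(0,1),$$

where the sum runs over all $q$ pairs. Its null mean $\mathrm E_0T_n(s)$ depends only on $n$, $p$ and $s$. As for sparse means (Donoho and Jin, 2004), the relevant threshold level at the boundary is $s^*=\min(4\beta-2,1)$.

**THEOREM 2.** *Suppose that the data are Gaussian, $\log p=o(n)$, $\beta\in(1/2,1)$ and $r>\mathrm{DB}(\beta)$. For every fixed $s<s^*$ close enough to $s^*$, there is $\delta>0$ such that the test rejecting when*

$$T_n(s)-\mathrm E_0T_n(s)>q^{(1-s)/2+\delta}\tag{3.1}$$

*has size tending to $0$, and power tending to $1$ uniformly over $\mathcal U(\beta,r_0,\tau)$.*

Thus $\mathrm{DB}(\beta)$ is the exact boundary on all of $(1/2,1)$. CQZ obtained tightness for $\beta>5/8-\xi/16$, where either $n\asymp p^\xi$ with $\xi\in(0,2]$, or $\xi=0$ and $\log p\asymp n^\varpi$ with $\varpi\in(0,1/5)$.

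The test (3.1) depends on $\beta$ and $r$, whereas the MT test scans over threshold levels. At a fixed nominal level, it rejects when

$$\sup_{s\in(s_0,1-\eta]}\{T_n(s)-\mathrm E_0T_n(s)\}/\sigma(s,p)$$

exceeds a critical value of order $(\log\log p)^{1/2}$. Here $s_0=1/2-\xi/4$, $\eta>0$ is a small constant, and, with $N$ standard normal,

$$\sigma^2(s,p)=q\,\mathrm E\{N^4\mathbb I(N^2\ge4s\log p)\}=q^{1-s+o(1)}.$$

**COROLLARY 1.** *Under the conditions of Theorem 2, if $\beta>5/8-\xi/16$ and $\eta$ is sufficiently small, then the power of the MT test tends to $1$ uniformly over $\mathcal U(\beta,r_0,\tau)$.*

Together with Theorem 1, this gives both parts of Corollary 1 of CQZ. Their limiting null distributions, which calibrate the MT test, and their results for non-Gaussian data are not reproved here.

## APPENDIX A: PROOFS

We use Pinsker's inequality in the following form (Tsybakov, 2009, Lemma 2.5): for probability measures $Q\ll R$ and any event $F$,

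$$2\{Q(F)-R(F)\}^2\le\mathrm{KL}(Q\|R)=\mathrm E_Q\log(dQ/dR).$$

**Proof of Theorem 1.** Fix $\boldsymbol\mu$. Let $Y_{kj}=(X_{kj}-\mu_j)/\sqrt\tau$, and let $Y_1,\dots,Y_p\in\mathbb R^n$ be the columns of $Y=(Y_{kj})$. Let $P_0$ be the law of $Y$ when $\boldsymbol\Sigma=\tau\mathbf I_p$. Write $\phi_\rho$ for the bivariate normal density with standard marginals and correlation $\rho$. For $e=(i,j)$, set

$$L_e=\prod_{k=1}^n\frac{\phi_\rho(Y_{ki},Y_{kj})}{\phi_0(Y_{ki},Y_{kj})}.$$

Under $\boldsymbol\Sigma_U$, the density of $Y$ with respect to $P_0$ is $\prod_tL_{e_t}$.

*Step 1: factorization.* Define two laws of $(U,Y)$.

- Under $Q$, draw $U$ from the prior, and then draw $Y$ under $\boldsymbol\Sigma_U$.
- Under $R$, draw $Y$ from $P_0$. Then, for $t=1,\dots,m$, draw $e_t$ from the set $\mathcal E_t$ in (2.2), giving each $e\in\mathcal E_t$ probability proportional to $L_e$.

With respect to the product of counting measure and $P_0$, their densities are

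$$\prod_{t=1}^m\frac{L_{e_t}}{|\mathcal E_t|}\qquad\text{and}\qquad\prod_{t=1}^m\frac{L_{e_t}}{\sum_{e\in\mathcal E_t}L_e}.$$

The numerators cancel in the ratio, and so

$$\mathrm{KL}(Q\|R)=\sum_{t=1}^m\mathrm E_Q\log\Big(\frac1{|\mathcal E_t|}\sum_{e\in\mathcal E_t}L_e\Big).\tag{A.1}$$

*Step 2: Jensen's inequality.* Work under $Q$, condition on $U$, and take $e\in\mathcal E_t\setminus\{e_t\}$. Some endpoint $v$ of $e$ lies outside $e_t$. It is not matched to a vertex of $e_t$. Nor is it matched to the other endpoint of $e$, since $e_t$ is the only pair of $U$ meeting $B_t$. Hence $Y_v\sim N(0,\mathbf I_n)$ is independent of the collection of the other columns indexed by $e\cup e_t$. As $\phi_\rho$ has standard marginals, integrating out $Y_v$ gives

$$\mathrm E_Q(L_e\mid U,Y_{i_t},Y_{j_t})=1.$$

Apply Jensen's inequality to the $t$th term of (A.1), conditionally on $(U,Y_{i_t},Y_{j_t})$. For any fixed $\gamma\in(0,1]$, we obtain

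$$\mathrm{KL}(Q\|R)\le\sum_{t=1}^m\mathrm E_Q\log\Big(1+\frac{L_{e_t}}{|\mathcal E_t|}\Big)\le\frac{(8q^{-\beta})^\gamma}{\gamma}\sum_{t=1}^m\mathrm E_QL_{e_t}^\gamma.\tag{A.2}$$

The second inequality uses (2.3) and $\gamma\log(1+x)\le\log(1+x^\gamma)\le x^\gamma$ for $x\ge0$.

*Step 3: a Gaussian integral.* In the coordinates $(x\pm y)/\sqrt2$, the density $\phi_\rho$ is a product of normal densities with variances $1\pm\rho$. Thus $\int\phi_\rho^{1+\gamma}\phi_0^{-\gamma}$ is the product of the two numbers $(1\pm\rho)^{-\gamma/2}(1\mp\gamma\rho)^{-1/2}$. Since $\rho\to0$ and $n\rho^2=4r\log p$,

$$\mathrm E_QL_{e_t}^\gamma=\{(1-\rho^2)^\gamma(1-\gamma^2\rho^2)\}^{-n/2}=q^{\gamma(1+\gamma)r+o(1)}.$$

With $m\le q^{1-\beta}$, (A.2) becomes

$$\mathrm{KL}(Q\|R)\le q^{\,1-(1+\gamma)\beta+\gamma(1+\gamma)r+o(1)}.\tag{A.3}$$

If $\beta\le3/4$, take $\gamma=1$. Otherwise take $\gamma=b/(1-b)$, where $b=\sqrt{1-\beta}<1/2$. In either case

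$$(1+\gamma)\beta-1=\gamma(1+\gamma)\mathrm{DB}(\beta),$$

the common value being $2\beta-1$ in the first case and $b$ in the second. Therefore $\mathrm{KL}(Q\|R)\le q^{-\kappa+o(1)}$, with $\kappa=\gamma(1+\gamma)\{\mathrm{DB}(\beta)-r\}>0$.

Finally, let $W\in\mathcal W_\alpha$. The data satisfy $H_0$ under $R$, so $R(W=1)\le\alpha$. By Pinsker's inequality,

$$\inf_{\boldsymbol\Sigma\in\mathcal U(\beta,r_0,\tau)}\mathbb P_{\boldsymbol\Sigma}(W=1)\le Q(W=1)\le\alpha+\sqrt{\mathrm{KL}(Q\|R)/2}\le\alpha+p^{-\kappa+o(1)}.$$

The right side does not depend on $W$, so (2.4) holds for any $c\in(0,\kappa)$. □

**Proof of Theorem 2.** Write $x_+=\max(x,0)$ and

$$g(s)=1-\beta-(\sqrt s-\sqrt r)_+^2-(1-s)/2.$$

Substitution shows that $g(s^*)=0$ when $r=\mathrm{DB}(\beta)$. Since $\mathrm{DB}(\beta)<s^*$, it follows that $g(s^*)>0$ when $r>\mathrm{DB}(\beta)$. Fix $s\in(0,s^*)$ so close to $s^*$ that $g(s)>0$, and put $\delta=g(s)/2$ and $\lambda=4s\log p$.

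Let $\boldsymbol\Sigma$ be diagonal or in $\mathcal U(\beta,r_0,\tau)$, and let $G$ be the graph of its nonzero off-diagonal entries. All estimates below are uniform in $\boldsymbol\Sigma$. Divide the $j$th data column by $\sqrt{\sigma_{jj}}$ and project it on the orthogonal complement of $(1,\dots,1)^{\mathrm T}$. In an orthonormal basis, this gives $Z_j\in\mathbb R^{n-1}$. The rows of $(Z_1,\dots,Z_p)$ are independent centered normal vectors whose covariance is the correlation matrix $(\rho_{ij})$ of $\boldsymbol\Sigma$. The sample correlation $\hat\rho_{ij}$ is the cosine of the angle between $Z_i$ and $Z_j$.

*Step 1: variance.* We extend the known pairwise independence of sample correlations under $H_0$ (see, e.g., Cai and Jiang, 2012). Let $e=\{i,j\}$ and $f=\{k,l\}$, and suppose that $k$ is at distance at least $3$ from both $i$ and $j$ in $G$.

If $l$ is adjacent to $k$, then $(Z_k,Z_l)$ is independent of $(Z_i,Z_j)$. If not, $Z_k$ is independent of $(Z_i,Z_j,Z_l)$, and by rotation invariance the conditional law of $\hat\rho_f$ given these vectors does not depend on them. In both cases $M_e$ and $M_f$ are independent.

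Degrees in $G$ are at most $C_1$. So each $M_e$ fails to be independent of $M_f$ for at most $C$ pairs $f$, where $C$ depends only on $C_1$. Bounding each covariance by the average of the two variances gives, for any bounded functions $h_e$ on $[0,n]$,

$$\mathrm{Var}\Big\{\sum_eh_e(M_e)\Big\}\le C\sum_e\mathrm E\,h_e^2(M_e).\tag{A.4}$$

*Step 2: tails.* For $|\rho_e|<1$, resolving $Z_j$ along and orthogonally to $Z_i$ gives the classical representation

$$\frac{\hat\rho_e}{\sqrt{1-\hat\rho_e^2}}=\frac{N+\theta V_1}{V_2},\qquad\theta=\frac{\rho_e}{\sqrt{1-\rho_e^2}},$$

where $N\sim N(0,1)$, $V_1\sim\chi_{n-1}$ and $V_2\sim\chi_{n-2}$ are independent.

If $e\notin G$, then $\theta=0$. The bound $\mathbb P(|N|\ge x)\le\exp(-x^2/2)$ yields, for $0\le y<n$,

$$\mathbb P(M_e\ge y)\le\mathrm E\exp\Big\{-\frac{yV_2^2}{2(n-y)}\Big\}=(1-y/n)^{(n-2)/2}\le\exp\Big\{-\frac{(n-2)y}{2n}\Big\}.$$

Integrating this tail,

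$$\mathrm E\{M_e^\ell\,\mathbb I(M_e\ge\lambda)\}\le q^{-s+o(1)},\qquad \ell=1,2,\quad e\notin G.\tag{A.5}$$

If $e\in G$, we may assume by symmetry that $\rho_e>0$. Then $\sqrt n\,\theta\ge\sqrt{2r\log q}$. The event $V_1\ge\sqrt n\ge V_2$ has probability tending to $1/4$, and $\lambda=o(n)$. Hence

$$\mathbb P(M_e\ge\lambda)\ge\{1/4+o(1)\}\,\mathbb P\Big(N\ge\sqrt{\frac{n\lambda}{n-\lambda}}-\sqrt{2r\log q}\Big)=q^{-(\sqrt s-\sqrt r)_+^2+o(1)}.\tag{A.6}$$

This bound also holds when $|\rho_e|=1$, because then $M_e=n$.

*Step 3: Chebyshev's inequality.* Under $H_0$, (A.4) and (A.5) give $\mathrm{Var}\{T_n(s)\}\le q^{1-s+o(1)}$. The size of (3.1) is therefore at most $q^{-2\delta+o(1)}$.

Under the alternative, once $\lambda\ge1$,

$$T_n(s)\ge T'=\sum_{e\notin G}M_e\mathbb I(M_e\ge\lambda)+\sum_{e\in G}\mathbb I(M_e\ge\lambda).$$

Let $\Delta=\sum_{e\in G}\mathbb P(M_e\ge\lambda)$. By (A.6),

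$$\Delta\ge m\,q^{-(\sqrt s-\sqrt r)_+^2+o(1)}=q^{(1-s)/2+2\delta+o(1)}.$$

For $e\notin G$, the variable $M_e$ has its null distribution. Since $(\sqrt s-\sqrt r)_+^2<s$, (A.4) and (A.5) give

$$\mathrm ET'-\mathrm E_0T_n(s)\ge\Delta-mq^{-s+o(1)}=\{1-o(1)\}\Delta,\qquad\mathrm{Var}(T')\le q^{1-s+o(1)}+C\Delta=o(\Delta^2).$$

Thus $T_n(s)-\mathrm E_0T_n(s)\ge\Delta/2>q^{(1-s)/2+\delta}$ with probability tending to $1$. □

**Proof of Corollary 1.** The condition $\beta>5/8-\xi/16$ is equivalent to $s^*>s_0$. Choose $s\in(s_0,s^*)$ as in Theorem 2, and let $\eta\le1-s$. On the event (3.1), the MT statistic is at least $q^{\delta+o(1)}$, which eventually exceeds its critical value. □
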